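# Universally Solvable Monotone Operators: Variational Inequalities and Minty's Theorem in Weakly Compactly Generated Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Théra and Zălinescu described the continuous convex functions on a reflexive Banach space that have a minimizer on every nonempty closed convex set. We study the analogous question for variational inequalities. In an arbitrary Banach space, we characterize the everywhere defined, hemicontinuous, monotone operators whose variational inequality is solvable for every nonempty closed convex set and every right-hand side. We then show that such operators exist on every weakly compactly generated space $X$, hence on every separable one. After a standard renorming, there is for each $\varepsilon\in(0,1)$ a strictly monotone demicontinuous bijection $W:X\to X^*$ with $\langle Wx,x\rangle=\|x\|^2$ and $\|Wx\|_*\le(1+\varepsilon)\|x\|$, such that a monotone operator $T$ is maximal monotone of type (D) if and only if $T+\lambda W$ is onto for every $\lambda>0$. Thus James' theorem has no analogue for monotone operators, and the Minty–Rockafellar theorem holds in these spaces for operators of type (D), with $W$ in place of the duality map.

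*Key words and phrases.* Variational inequality, monotone operator, nonreflexive space, duality map, type (D), James' theorem.

## 1. Introduction and notations

Let $X$ be a real Banach space and let $A:X\to X^*$ be monotone and hemicontinuous. Given a nonempty closed convex set $K\subset X$ and $f\in X^*$, consider the variational inequality
$$\mathrm{VI}(A,K,f):\qquad \text{find } x\in K \text{ such that } \langle Ax-f,\,y-x\rangle\ge0\quad\forall y\in K .$$
We call $A$ *universally solvable* if this problem has a solution for all $K$ and $f$. We address two questions:

**(Q1)** Which operators are universally solvable?

**(Q2)** Can such an operator exist on a nonreflexive space, and can it play there the part that the duality map $J$ plays in reflexive spaces?

The model for (Q1) is the work of Ernst, Théra and Zălinescu [9]. They proved that a nonconstant continuous convex function on a reflexive space, having a global minimizer, has a minimizer on every nonempty closed convex set exactly when its nonempty level sets are slice-continuous. For operators, Browder [4] and Hartman and Stampacchia [12] gave the classical sufficient condition: $X$ is reflexive and $A$ is coercive. Behind (Q2) lies the theorem of Minty [16] and Rockafellar [18]. In a suitably normed reflexive space, a monotone operator $T$ is maximal if and only if $T+J$ is onto.

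Two obstacles are known in the absence of reflexivity.

**(O1)** By James' theorem [13], $J$ is not onto. Neither is the subdifferential of any continuous convex function on $X$; see Calvert and Fitzpatrick [5], Orihuela and Ruiz Galán [17] and, for the general statement, Saint Raymond [19].

**(O2)** Even for Gossez's operators of type (D), which include all subdifferentials, the Minty–Rockafellar theorem survives only in approximate form. The range of $T+\lambda J$ is dense, and surjectivity is recovered by replacing $J$ with a non-monotone enlargement [10, 15].

By (O1), a universally solvable *gradient* forces reflexivity. The question whether a surjective, everywhere defined *monotone* operator does so goes back, as far as we recall, to the authors of [17]. The closest positive results that we know concern the ultramaximally monotone operators of Bauschke and Simons [3], that is, those which remain maximal in $X^{**}\times X^*$. Yao [21] obtained range theorems for them in general Banach spaces. We know of no earlier everywhere defined example on a nonreflexive space.

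Theorem 1 answers (Q1) in every Banach space. Reflexivity and coercivity are replaced by two conditions on the weak\* limits of the graph of $A$, which together are necessary and sufficient.

Our main result, Theorem 2, answers (Q2) positively in every weakly compactly generated (WCG) space. This class contains all separable and all reflexive spaces. We construct a monotone operator $W$, arbitrarily close to the duality map of a suitable equivalent norm, such that the surjectivity of all the operators $T+\lambda W$ characterizes the maximal monotone operators of type (D). In particular, each of $c_0$, $\ell_1$, $L_1[0,1]$ and $C[0,1]$ admits a monotone bijection onto its dual, all of whose variational inequalities are uniquely solvable.

The construction has two classical ingredients: the interpolation norms of Davis, Figiel, Johnson and Pełczyński [6], and the skew form on $\ell_1$ that Gossez [11] used for a counterexample. The new point is to transport this form to $X$ through a *nonlinear* map built from those norms. The resulting operator stays monotone and penalizes every escape from $X$ into $X^{**}$. The treatment of unbounded sequences in Theorem 1 follows the usual recession method (see for instance [1]).

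Section 2 establishes the necessary conditions, and Section 3 shows that they are sufficient. The operator $W$ is defined and studied in Section 4. Section 5 contains the main result. Section 6 gives its consequences and some concluding remarks.

We write $\|\cdot\|_*$ for the dual norm and $\mathbb B_X$ for the closed unit ball. We regard $X$ as a subspace of $X^{**}$, and write $\langle f,\xi\rangle$ for $f\in X^*$ and $\xi\in X^{**}$. A bounded family in $X^*$ or $X^{**}$ has a weak\* limit along any ultrafilter $\mathcal U$, denoted by $\lim_{\mathcal U}$.

An operator $A:X\to X^*$ is *hemicontinuous* if it is weak\* continuous on lines, and *demicontinuous* if it is norm-to-weak\* continuous. It is *coercive* if $\langle Ax,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. For monotone hemicontinuous $A$ we use two standard facts [4, 12]:

- $\mathrm{VI}(A,K,f)$ has a solution when $K$ is the convex hull of a finite set.
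- A point $x\in K$ is a solution if and only if $\langle Ay-f,y-x\rangle\ge0$ for all $y\in K$ (Minty's lemma).

A maximal monotone operator $T:X\rightrightarrows X^*$ is of *type (D)* if and only if
$$\inf_{(a,a^*)\in\operatorname{gph}T}\langle x^*-a^*,\xi-a\rangle\le0\qquad\forall(\xi,x^*)\in X^{**}\times X^*. \tag{1}$$
This is Simons' condition (NI), which is equivalent to Gossez's definition by [14]. We use only (1). Every maximal monotone operator on a reflexive space is of type (D). So is the subdifferential of every proper lower semicontinuous convex function on a Banach space [10, 20].

## 2. Necessary conditions

In Sections 2 and 3, $X$ is an arbitrary Banach space and $A:X\to X^*$ is monotone and hemicontinuous.

### 2.1. Limits of an operator

**Definition 1.** A triple $(\xi,g,c)\in X^{**}\times X^*\times\mathbb R$ is a *finite limit* of $A$ if it is a weak\* cluster point of a bounded sequence of the form
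$$\big(x_n,\ Ax_n,\ \langle Ax_n,x_n\rangle\big).$$
It is a *recession limit* of $A$ if it is a weak\* cluster point of a bounded sequence of the form
$$\|x_n\|^{-1}\big(x_n,\ Ax_n,\ \langle Ax_n,x_n\rangle\big),\qquad\|x_n\|\to\infty .$$

Passing to the limit in $\langle Ax,x_n-x\rangle\le\langle Ax_n,x_n-x\rangle$, we obtain for every $x\in X$
$$\langle Ax,\xi-x\rangle\le c-\langle g,x\rangle\qquad\text{for a finite limit}, \tag{2}$$
$$\langle Ax,\xi\rangle\le c-\langle g,x\rangle\qquad\text{for a recession limit}. \tag{3}$$
Note that (3) forces $g=0$ and $c\ge0$ when $\xi=0$.

The boundedness required in Definition 1 follows from a one-sided estimate.

**Lemma 1.** *Let $(x_n)\subset X$ and $\rho_n=1+\|x_n\|$. If $\sup_n\rho_n^{-1}\langle Ax_n,x_n-z\rangle<\infty$ for some $z\in X$, then the sequences $\rho_n^{-1}Ax_n$ and $\rho_n^{-1}\langle Ax_n,x_n\rangle$ are bounded.*

*Proof of Lemma 1:* For every $y\in X$, monotonicity gives
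$$\langle Ax_n,y-z\rangle\le\langle Ay,y-x_n\rangle+\langle Ax_n,x_n-z\rangle\le C_y\,\rho_n .$$
By the Banach–Steinhaus theorem, $\rho_n^{-1}Ax_n$ is bounded. The hypothesis then bounds $\rho_n^{-1}\langle Ax_n,x_n\rangle$ from above. The inequality $\langle Ax_n,x_n\rangle\ge\langle A0,x_n\rangle$ bounds it from below. □

### 2.2. Three obstructions

**Lemma 2.** *If $A$ has a finite limit $(\xi,g,c)$ with $\xi\notin X$ and $c\le\langle g,\xi\rangle$, then $A$ is not universally solvable.*

*Proof of Lemma 2:* Let the limit be attained by the sequence $(x_n)$ along an ultrafilter $\mathcal U$, and let $Y$ be the closed linear span of $(x_n)$. Each nonzero $y\in Y$ is linearly independent of $\xi$, so some element of $X^*$ vanishes at $\xi$ but not at $y$. As $Y\setminus\{0\}$ is Lindelöf, there are $f_1,f_2,\ldots\in\mathbb B_{X^*}$ which vanish at $\xi$ and separate the points of $Y$. Choose $f_0\in X^*$ with $\langle f_0,\xi\rangle=1$, and put
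$$\varphi(y)=|\langle f_0,y\rangle-1|+\sum_{i\ge1}2^{-i}|\langle f_i,y\rangle|,\qquad y\in Y .$$
This function is convex, strictly positive, and Lipschitz with some constant $L$. Moreover, $\lim_{\mathcal U}\varphi(x_n)=0$.

Take a unit vector $v\in Y$ and $h\in X^*$ with $\langle h,v\rangle=L+1$. The set
$$K=\{y\in Y:\ \langle h,y-\xi\rangle\ge\varphi(y)\}$$
is closed and convex. Let $t_n=\varphi(x_n)+|\langle h,x_n-\xi\rangle|$. Then $\lim_{\mathcal U}t_n=0$, and $x_n+t_nv\in K$ because
$$\langle h,x_n+t_nv-\xi\rangle\ge\varphi(x_n)+Lt_n\ge\varphi(x_n+t_nv).$$
Hence $\xi$ lies in the weak\* closure of $K$.

Suppose that $x$ solves $\mathrm{VI}(A,K,g-h)$. Then $\langle Ax-g+h,\xi-x\rangle\ge0$. By (2), $\langle Ax-g,\xi-x\rangle\le c-\langle g,\xi\rangle\le0$. Therefore $\langle h,x-\xi\rangle\le0<\varphi(x)$, which contradicts $x\in K$. □

**Lemma 3.** *If $A$ has a recession limit $(\xi,g,c)$ with $\xi\neq0$ and $\langle g,\xi\rangle\ge0$, then $A$ is not universally solvable.*

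*Proof of Lemma 3:* Choose $f\in X^*$ with $\langle f,\xi\rangle>c$, and let $K=\{x:\langle g,x\rangle\ge0\}$. If $x$ solves $\mathrm{VI}(A,K,f)$, then $Ax-f$ is bounded below on $K$. Hence $Ax-f=\mu g$ for some $\mu\ge0$, and
$$\langle Ax,\xi\rangle\ge\langle f,\xi\rangle>c\ge c-\langle g,x\rangle .$$
This contradicts (3). □

**Lemma 4.** *If $(0,0,0)$ is a recession limit of $A$, then $A$ is not universally solvable.*

*Proof of Lemma 4:* Let $(u_n,v_n,c_n)=\|x_n\|^{-1}(x_n,Ax_n,\langle Ax_n,x_n\rangle)$ tend to $(0,0,0)$ along a free ultrafilter $\mathcal U$.

Recall Mazur's lemma (see [2, Section 1.5]). Given a finite-dimensional subspace $E$ and $\eta>0$, every unit vector $u$ in a suitable weak neighbourhood of $0$ satisfies $\|e\|\le(1+\eta)\|e+tu\|$ for all $e\in E$ and $t\in\mathbb R$.

We may therefore select inductively a subsequence, indexed by $k$, such that $(u_k)$ is basic with constant at most $2$ and
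$$|c_k|\le 1/k,\qquad|\langle v_k,u_j\rangle|+|\langle v_j,u_k\rangle|\le4^{-k}\quad(j<k).$$
Indeed, at each step the admissible indices form a member of $\mathcal U$.

Let $Y$ be the closed linear span of $(u_k)$. The coefficients of any $y\in Y$ are bounded by $4\|y\|$, and $\langle v_k,u_k\rangle=c_k/\|x_k\|$. So the restriction of $v_k$ to $Y$ has norm at most $4\sum_j|\langle v_k,u_j\rangle|$, which tends to $0$. Thus
$$\eta_k:=\|x_k\|^{-1}+|c_k|+\|v_k|_Y\|\to0 .$$

Suppose that for each $f\in X^*$ the problem $\mathrm{VI}(A,Y,f)$ has a solution $y$. Then $Ay$ and $f$ agree on $Y$, so $\langle f,x_k-y\rangle\le\langle Ax_k,x_k-y\rangle$. Dividing by $\|x_k\|$ gives
$$\langle f,u_k\rangle\le\frac{\langle f,y\rangle}{\|x_k\|}+c_k-\langle v_k,y\rangle\le C_f\,\eta_k .$$
By the Banach–Steinhaus theorem, $(u_k/\eta_k)$ is bounded. This is impossible, since $\|u_k\|=1$. □

## 3. Characterization of universally solvable operators

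There are no other obstructions.

**Theorem 1.** *Let $X$ be a Banach space and let $A:X\to X^*$ be monotone and hemicontinuous. Then $A$ is universally solvable if and only if both of the following conditions hold:*

**(C1)** *every finite limit $(\xi,g,c)$ with $\xi\notin X$ satisfies $\langle g,\xi\rangle<c$;*

**(C2)** *every recession limit $(\xi,g,c)$ satisfies either $\langle g,\xi\rangle<0$, or $\xi=0$ and $c>0$.*

*Proof of Theorem 1:* Necessity follows from Lemmata 2–4 and the observation after (3).

Assume (C1) and (C2), and fix $K$ and $f$. For each nonempty finite set $F\subset K$, let $x_F$ solve $\mathrm{VI}(A,\operatorname{conv}F,f)$. Let $\mathcal U$ be an ultrafilter on these finite sets which contains $\{F:y\in F\}$ for every $y\in K$.

If $(x_F)$ converges weakly along $\mathcal U$ to some $x\in X$, then $x\in K$. Since $\langle Ay-f,y-x_F\rangle\ge0$ whenever $y\in F$, Minty's lemma shows that $x$ is a solution.

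It remains to exclude two cases. In each of them we choose points $x_n=x_{F_n}$ with $x_1,\dots,x_{n-1}\in F_n$, so that
$$\langle Ax_n-f,\,x_j-x_n\rangle\ge0\qquad(j<n). \tag{4}$$
Lemma 1 then applies with $z=x_1$.

*Case 1: $\lim_{\mathcal U}\|x_F\|=\infty$.* We may require $\|x_n\|\ge n$. The sequence $(x_n)$ then yields a recession limit $(\xi,g,c)$. Dividing (4) by $\|x_n\|$ and passing to the limit, we get
$$\langle g,x_j\rangle-c+\langle f,\xi\rangle\ge0\qquad\forall j. \tag{5}$$
Dividing (5) by $\|x_j\|$ and passing to the limit again gives $\langle g,\xi\rangle\ge0$. By (C2), $\xi=0$ and $c>0$. But then $g=0$ by (3), and (5) gives $c\le0$, a contradiction.

*Case 2: $\lim_{\mathcal U}\|x_F\|<R<\infty$ and $\zeta:=\lim_{\mathcal U}x_F\notin X$.* Fix $0<\theta<\operatorname{dist}(\zeta,X)$. We proceed as in the usual proof of the Eberlein–Šmulian theorem. Given $x_1,\dots,x_{n-1}$, choose $h_n\in\mathbb B_{X^*}$ vanishing at these points, with $\langle h_n,\zeta\rangle>\theta$. Then choose $x_n$ subject also to
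$$\|x_n\|\le R,\qquad\langle h_i,x_n\rangle>\theta\quad(i\le n).$$
The sequence $(x_n)$ yields a finite limit $(\xi,g,c)$, and $\langle h_i,\xi\rangle\ge\theta$ for all $i$. Since $h_i\to0$ pointwise on the closed linear span of $(x_n)$, we have $\xi\notin X$.

By (4), $\langle g-f,x_j\rangle\ge c-\langle f,\xi\rangle$ for all $j$. As $\xi$ is a weak\* cluster point of $(x_j)$, it follows that $\langle g,\xi\rangle\ge c$. This contradicts (C1). □

*Remark 1.* Condition (C1) is void when $X$ is reflexive, and (C2) is void when $A$ is coercive. In finite dimension every recession limit satisfies $\|\xi\|=1$ and $\langle g,\xi\rangle=0$. By Lemma 1, universal solvability is then equivalent to coercivity.

*Remark 2.* In Hilbert space coercivity is not necessary. On $\mathbb R\times\ell_2$ let
$$A(a,v)=(a-2\|v\|,\ v+Cv),\qquad Ce_n=e_n/n,$$
with $C$ linear. This operator is Lipschitz. It is monotone, since the pairing of its increments is at least $(|a-a'|-\|v-v'\|)^2$. Moreover,
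$$\langle A(a,v),(a,v)\rangle=(a-\|v\|)^2+\langle Cv,v\rangle .$$
The points $n^{1/4}(1,e_n)$ show that $A$ is not coercive. The same formula shows that every recession limit has $\xi=(2^{-1/2},0)$ and $g=-\xi$. Hence $A$ is universally solvable.

## 4. Definition and properties of a modified duality map

We now look for an operator satisfying (C1) on a nonreflexive space. In this section $X$ is WCG. By [6], there are a reflexive space $(E,|\cdot|)$ and a bounded linear operator $j:E\to X$ with dense range.

A norm is *locally uniformly rotund* (LUR) if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$. We call a norm *admissible* if it is LUR and its dual norm is strictly convex. We use the following results (see [8, Chapters I, II and VII]).

- Every WCG space has an equivalent admissible norm. If the space is also Asplund, the norm can be chosen so that its dual norm is LUR as well.
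- A norm with strictly convex dual norm is Gâteaux differentiable away from $0$, with demicontinuous derivative. If the dual norm is LUR, the derivative is norm continuous.

Fix an admissible norm on $X$. Put $p_0=\|\cdot\|$ and
$$p_k(x)=\inf_{e\in E}\Big(\|x-je\|^2+\frac1k|e|^2\Big)^{1/2},\qquad k\ge1 .$$

**Lemma 5.** (a) *Each $p_k$ is an equivalent norm, Gâteaux differentiable away from $0$. Its derivative $p_k'$ is demicontinuous there, and norm continuous if $\|\cdot\|_*$ is LUR.*

(b) *For every $x\in X$, the sequence $(p_k(x))_{k\ge0}$ decreases to $0$.*

(c) *If $(x_i)$ is a bounded family and $\xi=\lim_{\mathcal U}x_i$, then $\operatorname{dist}(\xi,X)\le\lim_{\mathcal U}p_k(x_i)$ for every $k\ge1$.*

*Proof of Lemma 5:* For $k\ge1$, $p_k$ is a quotient norm for the map $(y,e)\mapsto y+je$ from $X\times E$ onto $X$. Its dual norm is $(\|f\|_*^2+k|j^*f|_*^2)^{1/2}$, which inherits strict convexity, and the LUR property, from $\|\cdot\|_*$. This proves (a).

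Assertion (b) follows from the definition and the density of $j(E)$.

For (c), let $t>\lim_{\mathcal U}p_k(x_i)$. Then $x_i\in t\sqrt k\,j(\mathbb B_E)+t\,\mathbb B_X$ for all $i$ in a member of $\mathcal U$. Since $j(\mathbb B_E)$ is weakly compact, $\xi\in X+t\,\mathbb B_{X^{**}}$. □

For $k\ge0$ set
$$m_k=p_k-p_{k+1},\qquad q_k=p_k+p_{k+1}.$$
The functions $m_k$ are nonnegative, and $\sum_{k\ge N}m_k=p_N$. The $q_k$ are norms which decrease pointwise to $0$, and for $x\neq0$
$$\langle q_k'(x),x\rangle=q_k(x),\qquad\langle q_k'(x),y\rangle\le q_k(y)\le2\|y\|. \tag{6}$$

**Definition 2.** Let $S0=0$ and
$$Sx=\sum_{k\ge0}m_k(x)\,q_k'(x)\qquad(x\neq0).$$
Let $J$ be the duality map, given by $J0=0$ and $Jx=\|x\|\,p_0'(x)$. For $0<\varepsilon<1$, the *modified duality map* is
$$W=(1-\varepsilon)J+\varepsilon S .$$

By (6), the series converges absolutely in $X^*$. Assertion (d) below is the reason for the construction.

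**Proposition 1.** *The operator $S$ has the following properties.*

(a) *$\langle Sx,x\rangle=\|x\|^2$, $\ \|Sx\|_*\le2\|x\|$, and $S(tx)=tSx$ for $t\in\mathbb R$.*

(b) *$\langle Sx-Sy,x-y\rangle\ge(\|x\|-\|y\|)^2$.*

(c) *$S$ is demicontinuous, and norm continuous if $\|\cdot\|_*$ is LUR.*

(d) *If $(x_i)$ is a bounded family, $\xi=\lim_{\mathcal U}x_i$ and $g=\lim_{\mathcal U}Sx_i$, then*
$$\langle g,\xi\rangle+\operatorname{dist}(\xi,X)^2\le\lim_{\mathcal U}\|x_i\|^2 .$$

*Proof of Proposition 1:* (a) By (6),
$$\langle Sx,x\rangle=\sum_k\big(p_k(x)^2-p_{k+1}(x)^2\big)=\|x\|^2,\qquad\|Sx\|_*\le2\sum_km_k(x)=2\|x\|.$$
For $t\ne0$ we have $m_k(tx)=|t|m_k(x)$ and $q_k'(tx)=(\operatorname{sign}t)\,q_k'(x)$, which gives homogeneity.

(b) Since $m_k(x)\ge0$, (6) gives
$$\langle Sx,y\rangle\le\sum_km_k(x)\,q_k(y). \tag{7}$$
Furthermore,
$$m_k(x)q_k(y)+m_k(y)q_k(x)=2\big(p_k(x)p_k(y)-p_{k+1}(x)p_{k+1}(y)\big).$$
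Summing over $k$, we obtain $\langle Sx,y\rangle+\langle Sy,x\rangle\le2\|x\|\|y\|$. Together with (a), this proves (b).

(c) Continuity at $0$ follows from (a). At $x\ne0$, each partial sum has the stated continuity by Lemma 5(a). The remainder $\sum_{k\ge N}m_k(y)q_k'(y)$ has norm at most
$$2p_N(y)\le2p_N(x)+2\|y-x\|,$$
which is small for $N$ large and $y$ near $x$.

(d) Put $\pi_k=\lim_{\mathcal U}p_k(x_i)$. This sequence decreases to some $\pi_\infty$, and $\pi_\infty\ge\operatorname{dist}(\xi,X)$ by Lemma 5(c). For fixed $y\in X$ and $N$, (7) yields
$$\langle Sx_i,y\rangle\le\sum_{k<N}m_k(x_i)\,q_k(y)+\|x_i\|\,q_N(y).$$
Take the limit along $\mathcal U$, and then let $N\to\infty$. Since $q_N(y)\to0$, we get
$$\langle g,y\rangle\le\sum_{k\ge0}(\pi_k-\pi_{k+1})\,q_k(y)\qquad\forall y\in X .$$
The coefficients $\pi_k-\pi_{k+1}$ are nonnegative and summable, so this series converges uniformly on bounded sets. We may therefore put $y=x_i$ and pass to the limit term by term:
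$$\langle g,\xi\rangle\le\sum_{k\ge0}(\pi_k-\pi_{k+1})(\pi_k+\pi_{k+1})=\pi_0^2-\pi_\infty^2 .$$
As $\pi_0=\lim_{\mathcal U}\|x_i\|$, this proves (d). □

**Proposition 2.** *The operator $W$ has the following properties.*

(a) *$\langle Wx,x\rangle=\|x\|^2$, $\ \|Wx\|_*\le(1+\varepsilon)\|x\|$, $\ \|Wx-Jx\|_*\le3\varepsilon\|x\|$, and $W(tx)=tWx$ for $t\in\mathbb R$.*

(b) *$\langle Wx-Wy,x-y\rangle\ge(\|x\|-\|y\|)^2$. If $\langle Wx_i-Wx,x_i-x\rangle\to0$ along a filter, then $\|x_i-x\|\to0$ along that filter. In particular, $W$ is strictly monotone.*

(c) *$W$ is demicontinuous, and norm continuous if $\|\cdot\|_*$ is LUR.*

(d) *If $(x_i)$ is a bounded family, $\xi=\lim_{\mathcal U}x_i$ and $g=\lim_{\mathcal U}Wx_i$, then*
$$\langle g,\xi\rangle+\varepsilon\operatorname{dist}(\xi,X)^2\le\lim_{\mathcal U}\|x_i\|^2 .$$

*Proof of Proposition 2:* Assertions (a) and (c) follow at once from Proposition 1.

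For (d), note that both $\xi$ and $\lim_{\mathcal U}Jx_i$ have norm at most $\lim_{\mathcal U}\|x_i\|$. Their pairing is thus at most $\lim_{\mathcal U}\|x_i\|^2$. Combine this with Proposition 1(d).

For (b), write
$$\langle Jy-Jx,y-x\rangle=(\|y\|-\|x\|)^2+\big(\|x\|\|y\|-\langle Jx,y\rangle\big)+\big(\|x\|\|y\|-\langle Jy,x\rangle\big).$$
The three terms are nonnegative, and the inequality in (b) follows from Proposition 1(b). If $\langle Wx_i-Wx,x_i-x\rangle\to0$, then each of the three terms, taken at $y=x_i$, tends to $0$. Hence $\|x_i\|\to\|x\|$ and $\langle Jx,x_i\rangle\to\|x\|^2$. It follows that $\|x_i+x\|\to2\|x\|$, and $x_i\to x$ because the norm is LUR. □

Thus $W$ is coercive, and it satisfies (C1) by (d). By Theorem 1 it is universally solvable.

*Remark 3.* The mechanism can be checked by hand in a multivalued variant. On $\ell_1$ take the seminorms $p_k(x)=\sum_{i>k}|x_i|$, and replace derivatives by subdifferentials. With $s_i=\sum_{l\le i}|x_l|$, Definition 2 becomes
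$$(Sx)_i=(s_{i-1}+s_i)\operatorname{Sign}x_i,\qquad\operatorname{Sign}0=[-1,1].$$
Given $f\in\ell_\infty$, define recursively $x_i=(\operatorname{sign}f_i)\max(|f_i|-2s_{i-1},0)$. Then $s_i\le\|f\|_\infty$ for all $i$. So $x\in\ell_1$ and $f\in Sx$.

## 5. The main result

We need the finite form of the lemma of Debrunner and Flor.

**Lemma [7].** *Let $M\subset X\times X^*$ be a nonempty finite monotone set, and let $B:X\to X^*$ be demicontinuous. Then there is $x\in X$ such that $\langle Bx+a^*,x-a\rangle\le0$ for all $(a,a^*)\in M$.*

**Theorem 2.** *Let $X$ be a WCG Banach space with an admissible norm, let $0<\varepsilon<1$, and let $W$ be the modified duality map. For a monotone operator $T:X\rightrightarrows X^*$, the following statements are equivalent:*

(a) *$T$ is maximal monotone of type (D);*

(b) *$T+\lambda W$ is onto $X^*$ for every $\lambda>0$.*

*If they hold and $\lambda>0$, then for all $z\in X$ and $f\in X^*$ the inclusion*
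$$f\in Tx+\lambda W(x-z) \tag{8}$$
*has exactly one solution $x$. This solution depends continuously on $(z,f)$ for the norm topologies.*

*Proof of Theorem 2:* *Step 1: (a) implies that (8) is solvable.* The operator $u\mapsto\lambda^{-1}(T(u+z)-f)$ is again maximal monotone and satisfies (1). It is therefore enough to solve $0\in Tx+Wx$.

Fix $(a_0,a_0^*)\in\operatorname{gph}T$. For each finite set $M\subset\operatorname{gph}T$ containing this pair, the Debrunner–Flor lemma provides $x_M$ with
$$\langle Wx_M+a^*,\,x_M-a\rangle\le0\qquad\forall(a,a^*)\in M .$$
Taking $(a,a^*)=(a_0,a_0^*)$ gives
$$\|x_M\|^2\le2\|x_M\|\|a_0\|+\|a_0^*\|_*\big(\|x_M\|+\|a_0\|\big),$$
so the family $(x_M)$ is bounded.

Let $\mathcal U$ be an ultrafilter which contains $\{M:(a,a^*)\in M\}$ for every $(a,a^*)\in\operatorname{gph}T$. Put
$$\xi=\lim_{\mathcal U}x_M,\qquad g=\lim_{\mathcal U}Wx_M,\qquad c=\lim_{\mathcal U}\|x_M\|^2 .$$
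Then
$$c-\langle g,a\rangle+\langle a^*,\xi-a\rangle\le0\qquad\forall(a,a^*)\in\operatorname{gph}T. \tag{9}$$
By Proposition 2(d), this implies
$$\langle-g-a^*,\,\xi-a\rangle\ \ge\ c-\langle g,\xi\rangle\ \ge\ \varepsilon\operatorname{dist}(\xi,X)^2\qquad\forall(a,a^*)\in\operatorname{gph}T. \tag{10}$$
Comparing (10) with (1), we see that $\operatorname{dist}(\xi,X)=0$. So $x:=\xi$ belongs to $X$. Now (10) and the maximality of $T$ give $-g\in Tx$.

We may thus take $(a,a^*)=(x,-g)$ in (9), which yields $c\le\langle g,x\rangle$. Consequently,
$$0\le\lim_{\mathcal U}\langle Wx_M-Wx,\,x_M-x\rangle=c-\langle g,x\rangle\le0 .$$
By Proposition 2(b), $x_M\to x$ in norm along $\mathcal U$. By demicontinuity, $g=Wx$. Hence $0\in Tx+Wx$. In particular, (a) implies (b).

*Step 2: uniqueness and continuity.* Uniqueness follows from the strict monotonicity of $W$.

Let $(z_n,f_n)\to(z,f)$, and let $x_n$ and $x$ be the corresponding solutions of (8). Put $u_n=x_n-z_n$ and $u=x-z$. The monotonicity of $T$ gives
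$$\lambda\langle Wu_n-Wu,u_n-u\rangle\le\langle f_n-f,x_n-x\rangle-\lambda\langle Wu_n-Wu,z_n-z\rangle\le\delta_n(1+\|u_n\|),$$
where $\delta_n\to0$. The left-hand side is at least $\lambda(\|u_n\|-\|u\|)^2$, so $(u_n)$ is bounded. The left-hand side therefore tends to $0$. By Proposition 2(b), $u_n\to u$, and hence $x_n\to x$.

*Step 3: (b) implies (a).* Let $(x,x^*)\in X\times X^*$ be monotonically related to $\operatorname{gph}T$. Choose $(a,a^*)\in\operatorname{gph}T$ with $a^*+Wa=x^*+Wx$. Then
$$0\le\langle x^*-a^*,x-a\rangle=-\langle Wx-Wa,x-a\rangle .$$
Hence $x=a$ and $x^*=a^*$, so $T$ is maximal.

Finally, let $(\xi,x^*)\in X^{**}\times X^*$ and $\lambda>0$. Choose $(a,a^*)\in\operatorname{gph}T$ with $x^*=a^*+\lambda Wa$. Then
$$\langle x^*-a^*,\xi-a\rangle=\lambda\langle Wa,\xi-a\rangle\le\lambda\big(2\|a\|\|\xi\|-\|a\|^2\big)\le\lambda\|\xi\|^2 .$$
Letting $\lambda\to0$ proves (1). □

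## 6. Convex constraints, projections and concluding remarks

In Corollaries 1 and 2, $X$ and $W$ are as in Theorem 2. We first apply the theorem to subdifferentials, including those of indicator functions and of the zero function.

**Corollary 1.** *For every proper lower semicontinuous convex function $\Phi$ on $X$ and every $f\in X^*$, there is exactly one $x\in\operatorname{Dom}\Phi$ such that*
$$\langle Wx-f,\,y-x\rangle+\Phi(y)-\Phi(x)\ge0\qquad\forall y\in X,$$
*and $x$ depends continuously on $f$. In particular, every problem $\mathrm{VI}(W,K,f)$ has exactly one solution, and $W$ is a bijection of $X$ onto $X^*$ with norm continuous inverse.*

In a nonreflexive space some closed hyperplanes contain no point of least norm. The next result provides a substitute for the metric projection, defined by the same kind of inequality as in Hilbert space.

**Corollary 2.** *Let $K\subset X$ be nonempty, closed and convex. For each $z\in X$ there is exactly one point $P_Kz\in K$ such that*
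$$\langle W(z-P_Kz),\,y-P_Kz\rangle\le0\qquad\forall y\in K .$$
*The map $P_K$ is a continuous retraction of $X$ onto $K$, and*
$$\|z-P_Kz\|\le(1+\varepsilon)\operatorname{dist}(z,K).$$
*If $z\notin K$, the functional $W(z-P_Kz)$ supports $K$ at $P_Kz$ and strictly separates $z$ from $K$.*

*Proof of Corollary 2:* Apply Theorem 2 to the normal cone operator of $K$ with $f=0$, and recall that $W$ is odd. With $u=z-P_Kz$ we have, for all $y\in K$,
$$\|u\|^2=\langle Wu,u\rangle\le\langle Wu,z-y\rangle\le(1+\varepsilon)\|u\|\|z-y\| .$$
This gives both the distance estimate and the strict separation. □

We can also say exactly when norm continuity is attainable. Recall that $X$ is *Asplund* if each of its separable subspaces has a separable dual.

**Corollary 3.** *For a WCG space $X$, the following statements are equivalent:*

(a) *$X$ is Asplund;*

(b) *there is a norm continuous, monotone, universally solvable operator $A:X\to X^*$.*

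*In this case $W$ can be chosen to be a homeomorphism of $X$ onto $X^*$. Then, for every maximal monotone $T$ of type (D), the map $(x,x^*)\mapsto Wx+x^*$ is a homeomorphism of $\operatorname{gph}T$ onto $X^*$ for the norm topologies.*

*Proof of Corollary 3:* Assume (b), and let $Y$ be a separable closed subspace. The map $y\mapsto Ay|_Y$ is continuous from $Y$ onto $Y^*$. Hence $Y^*$ is separable.

Assume (a), and choose an admissible norm whose dual norm is LUR. By Proposition 2(c), $W$ is norm continuous. Corollary 1 then gives (b) and shows that $W$ is a homeomorphism. The inverse of $(x,x^*)\mapsto Wx+x^*$ is $f\mapsto(x_f,\,f-Wx_f)$, where $x_f=(T+W)^{-1}f$. It is continuous by Theorem 2. □

For example, there is a monotone homeomorphism of $c_0$ onto $\ell_1$.

The operator $W$ is also ultramaximally monotone in the sense of [3]. Indeed, suppose that $(\xi,f)\in X^{**}\times X^*$ is monotonically related to its graph. Then
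$$t\,\langle h,\xi-W^{-1}(f+th)\rangle\le0\qquad\forall h\in X^*,\ t\in\mathbb R .$$
Dividing by $t$ and letting $t\to0$ from both sides gives $\xi=W^{-1}f$.

We close with the limits of Theorem 2. By (O1), on a nonreflexive space one cannot take $\varepsilon=0$, nor replace $W$ by the gradient of a convex function. Some hypothesis on $X$ is also needed: the dual of $\ell_\infty$ has larger cardinality than $\ell_\infty$, so no single-valued operator on this space is onto. We do not know whether a multivalued version of the theorem holds in every Banach space.
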